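# Performance of PPN with Time-Varying Speed and Gain against a Slower Maneuvering Target – Exact Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pure proportional navigation (PPN) is analyzed in the arc-length domain against an arbitrarily maneuvering target, in any dimension and with no lag or acceleration limit. Both speeds may vary, provided that the target-to-missile speed ratio never exceeds $\nu<1$. The effective gain may vary arbitrarily in $[N_-,N_+]$, where $N_->1$. First, for constant gain, the relative motion is transformed into a linear equation, which gives the exact reachable set of range and leading angle. Then, for initial leading angles below $\pi-\arcsin\nu$, an $L^p$ derivative of the target velocity divided by the missile speed is shown to guarantee an $L^p$ command if and only if $N_->(2-1/p)(1+\nu)$. Finally, capture is shown to be guaranteed against all target motions and gain histories if and only if the initial leading angle is below $\pi-\arcsin\nu$ and

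$$\nu<\frac{\sqrt{N_--1}+\sqrt{N_+-1}}{\sqrt{2(N_-+N_+-2)}} .$$

This critical ratio is 1 for constant gain, and it tends to the classical value $1/\sqrt2$ as $(N_+-1)/(N_--1)\to\infty$.

## 1 Introduction

PPN turns the velocity of the missile at a multiple of the line-of-sight (LOS) rate. Its nonlinear theory asks from which initial states a maneuvering target is captured, and which gains keep the command under control. The standard answers assume constant speeds and constant gain. A varying speed affects both assumptions. It changes the speed ratio and, unless it is compensated exactly, it also changes the effective gain.

In Ref. [1], planar PPN against a slower non-maneuvering target is studied qualitatively. The gain values $1+\nu$ and $2(1+\nu)$ already appear there, in the conditions for capture and for a decreasing terminal LOS rate. A closed-form solution for such a target is given in Ref. [2]. Maneuvering targets are treated in Refs. [3]–[5] in the plane and in Ref. [6] in space. A recurring hypothesis in these works is that the missile is more than $\sqrt2$ times as fast as the target. For the homing phase, capture of any slower target is established in Ref. [7] in the plane and in Ref. [8] in space, and bounds on the command are derived in Ref. [9].

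Refs. [1]–[9] use constant speeds. In Ref. [10], arc length replaces time, so that the missile speed becomes arbitrary. The maximum range, flight path, curvature increment and capture region are then computed, for a stationary target in the plane and a constant gain. In Ref. [11], capturability with variable speed is described as an open problem and is studied qualitatively by switching between speed values. The recent capture guarantees of Refs. [12] and [13] concern newly designed feedback laws.

The present paper carries the arc-length method of Ref. [10] to slower, arbitrarily maneuvering targets in any dimension, still with ideal kinematics. There are three main results.

- For constant gain, the first integral of Ref. [10] is extended to an exact linearization of the relative motion (Theorem 1).
- The exact gain thresholds for finite curvature increment, finite energy and bounded command are $1+\nu$, $\frac32(1+\nu)$ and $2(1+\nu)$, when the disturbance is finite in the same sense and the initial leading angle is below $\pi-\arcsin\nu$ (Theorem 3).
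- The guaranteed capture region is found for every gain interval above 1 (Theorem 5). It becomes empty at an explicit speed ratio, although each constant gain in the interval would still succeed. The $\sqrt2$ speed advantage is exactly what is needed to tolerate all such intervals.

For constant speeds, constant gain and the homing phase, the capture statement is that of Refs. [7] and [8]. Two general ideas are borrowed: worst-case switching, surveyed in Ref. [14], and the use of volume growth to prove convergence from almost every state, as in Ref. [15].

## 2 Problem Formulation

The engagement takes place in $\mathbb R^d$, $d\ge2$. The missile speed $v_m$ is positive, measurable and locally bounded, and its integral over all time is infinite. Let $s$ be the arc length of the missile trajectory, and let a prime denote $d/ds$.

Write $\boldsymbol r=r\boldsymbol e$ for the vector from missile to target, with $|\boldsymbol e|=1$. Let $\boldsymbol t$ be the unit tangent of the missile trajectory, and let $\boldsymbol u=\boldsymbol v_t/v_m$, where $\boldsymbol v_t$ is the target velocity. The relative motion under PPN is

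$$\boldsymbol r'=\boldsymbol u-\boldsymbol t,\qquad \boldsymbol t'=NW\boldsymbol t,\qquad W=\boldsymbol e'\boldsymbol e^{T}-\boldsymbol e\,\boldsymbol e'^{T}. \tag{1}$$

For $d=3$ we have $W\boldsymbol t=(\boldsymbol e\times\boldsymbol e')\times\boldsymbol t$, so this is the usual law. The LOS rate is $\omega=|\boldsymbol e'|$. The guidance curvature is $k=|\boldsymbol t'|\le N\omega$, and the commanded acceleration has magnitude $v_m^2k$.

Measurable histories $\boldsymbol u(s)$ and $N(s)$ are called *admissible* if

$$|\boldsymbol u|\le\nu=\sin\alpha,\qquad N_-\le N\le N_+ , \tag{2}$$

where $0<\alpha<\pi/2$ and $1<N_-\le N_+<\infty$. The two histories are independent of each other. Exact compensation of the speed corresponds to $N_-=N_+$. Nothing can be guaranteed for $\nu\ge1$, because $\boldsymbol u=\boldsymbol t$ keeps the range constant. We write $n=N-1$ and $n_\pm=N_\pm-1$, and a subscript 0 marks an initial value.

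For $r_0>0$, Eq. (1) has a unique solution on a maximal interval $[0,S)$. If $S<\infty$, then $r\to0$ as $s\to S$, and we say that the target is *captured*.

Let $\theta\in[0,\pi]$ be the leading angle, so that $\cos\theta=\boldsymbol e\cdot\boldsymbol t$. A subscript $\perp$ denotes projection orthogonal to $\boldsymbol e$. Eq. (1) gives $r\boldsymbol e'=\boldsymbol u_\perp-\boldsymbol t_\perp$ and $(\cos\theta)'=-n\,\boldsymbol e'\cdot\boldsymbol t$. Put $u_r=\boldsymbol u\cdot\boldsymbol e$ and $u_\theta=\boldsymbol u\cdot\boldsymbol t_\perp/\sin\theta$, with $u_\theta=0$ where $\sin\theta=0$. Then, almost everywhere,

$$r'=u_r-\cos\theta,\qquad r\theta'=n(u_\theta-\sin\theta),\qquad u_r^2+u_\theta^2\le|\boldsymbol u|^2 . \tag{3}$$

This also holds on the set where $\sin\theta=0$, since the locally Lipschitz function $\theta$ has zero derivative almost everywhere on a level set.

In planar arguments we use the signed angle $\theta=\varphi-q$, where $\varphi$ is the flight path angle and $q$ is the LOS angle. With $\boldsymbol e_\theta=(-\sin q,\cos q)$ and $u_\theta=\boldsymbol u\cdot\boldsymbol e_\theta$, Eq. (3) is unchanged and $\theta'=nq'$.

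Define $\tau$ by $d\tau=ds/r$ and $\tau(0)=0$. Since $|d\ln r/d\tau|\le2$, the range is bounded above and away from zero on bounded $\tau$-intervals. Hence $\tau\to\infty$ as $s\to S$. By Eq. (3), $d\theta/d\tau\le-n_-(\sin\theta-\nu)$ when $\alpha<\theta<\pi-\alpha$. Therefore

$$\theta_0<\pi-\alpha\quad\Longrightarrow\quad \theta\le\max\{\theta_0,\alpha\}\ \text{ throughout, and }\ \theta<\pi/2\ \text{ after a finite }\tau. \tag{4}$$

Finally, define

$$\delta=\arctan\sqrt{\frac{n_+}{n_-}}-\frac\pi4,\qquad \nu_*=\cos\delta=\frac{\sqrt{n_-}+\sqrt{n_+}}{\sqrt{2(n_-+n_+)}} . \tag{5}$$

## 3 Analysis of PPN against an Arbitrarily Maneuvering Target

### 3.1 Closed-Form Solution Analysis of PPN

In this subsection $N$ is constant. Introduce the frame that turns $N$ times as fast as the LOS, by $Q'=NWQ$ and $Q(0)=I$. Since $W$ is skew-symmetric, $Q$ is orthogonal, and Eq. (1) gives $\boldsymbol t=Q\boldsymbol t_0$. Define

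$$\boldsymbol\zeta=r^{-n}Q^T\boldsymbol e,\qquad \boldsymbol w=Q^T\boldsymbol u,\qquad \sigma=n\int_0^s r^{-N}ds .$$

Then $|\boldsymbol\zeta|=r^{-n}$, the angle between $\boldsymbol\zeta$ and $\boldsymbol t_0$ is $\theta$, and $|\boldsymbol w|=|\boldsymbol u|$. Using $W\boldsymbol e=\boldsymbol e'$, we get

$$\boldsymbol\zeta'=-nr^{-N}r'Q^T\boldsymbol e+(1-N)r^{-n}Q^T\boldsymbol e'=-nr^{-N}Q^T\boldsymbol r'=nr^{-N}(\boldsymbol t_0-\boldsymbol w). \tag{6}$$

Integration yields

$$\boldsymbol\zeta(\sigma)=\boldsymbol\zeta_0+\sigma\boldsymbol t_0-\int_0^\sigma\boldsymbol w\,d\sigma . \tag{7}$$

For a stationary target, the component of $\boldsymbol\zeta$ orthogonal to $\boldsymbol t_0$ is constant. This is the first integral $\sin\theta/r^{N-1}$ of Ref. [10].

Eq. (7) is explicit in $\boldsymbol w$, and not in the inertial target velocity. For worst-case questions this costs nothing. Indeed, take any measurable $\boldsymbol w(\sigma)$ with $|\boldsymbol w|\le\nu$, and solve the equations for $(\boldsymbol r,Q,s)$ with $\sigma$ as the independent variable and $\boldsymbol u=Q\boldsymbol w$. This produces an admissible engagement for as long as the right side of Eq. (7) is nonzero.

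The balls with center $\sigma\boldsymbol t_0$ and radius $\nu\sigma$, $\sigma\ge0$, fill the closed cone $\mathcal C$ with axis $\boldsymbol t_0$ and half-angle $\alpha$. The vector $-\boldsymbol\zeta_0$ makes the angle $\pi-\theta_0$ with this axis. So if $\theta_0<\pi-\alpha$, the set $\boldsymbol\zeta_0+\mathcal C$ avoids the origin, and each of its points is reached with a constant $\boldsymbol w$. Its distance from the origin is $|\boldsymbol\zeta_0|\sin(\theta_0+\alpha)$ when $\theta_0+\alpha\ge\pi/2$, and is $|\boldsymbol\zeta_0|$ otherwise. This proves the following.

**Theorem 1.** *For constant $N>1$, every engagement satisfies Eq. (7). If $\theta_0<\pi-\alpha$, the set of values of $\boldsymbol\zeta$ reachable by admissible targets is exactly $\boldsymbol\zeta_0+\mathcal C$, and the largest range that a target can attain is*

$$r_{\max}=\begin{cases}r_0, & \theta_0+\alpha\le\pi/2,\\[2pt] r_0\,[\sin(\theta_0+\alpha)]^{-1/(N-1)}, & \pi/2<\theta_0+\alpha<\pi .\end{cases} \tag{8}$$

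### 3.2 Performance Analysis of PPN

The gain is now allowed to vary. We consider the flight path, the guidance curvature and the curvature increment in turn.

**Flight path.** Assume $\theta_0<\pi/2$ and $\nu<\nu_*$. By Eq. (4), $\theta$ stays below $\pi/2$. Define a smooth function $g\ge0$ on $[0,\pi/2)$, and a function $V\ge r$, by

$$\arctan(n_-g(\theta))+\arctan(n_+g(\theta))=2\theta,\qquad V=r\exp\int_0^\theta g(x)\,dx . \tag{9}$$

Over $g\ge0$, the difference $\arctan(n_+g)-\arctan(n_-g)$ is largest at $g=(n_-n_+)^{-1/2}$, where it equals $2\delta$. Hence, for every $n\in[n_-,n_+]$, the angle $\chi=\arctan(ng(\theta))$ satisfies $|\chi-\theta|\le\delta$. Eq. (3) gives

$$V'=\frac Vr\big[u_r-\cos\theta+\tan\chi\,(u_\theta-\sin\theta)\big]\le\frac{V}{r\cos\chi}\big[|\boldsymbol u|-\cos(\theta-\chi)\big]\le|\boldsymbol u|-\nu_* . \tag{10}$$

The last step uses $V/(r\cos\chi)\ge1$ and $|\boldsymbol u|<\nu_*$. Let $s_t=\int_0^s|\boldsymbol u|\,ds$ be the distance traveled by the target. Integrating Eq. (10), we obtain

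$$r\le V_0+s_t-\nu_*s,\qquad S\le\frac{V_0}{\nu_*-\nu}. \tag{11}$$

For constant gain, $\nu_*=1$ and $V=r(\cos\theta)^{-1/n}$. If also $\theta_0=0$, then $r\le r_0+s_t-s$. On the other hand, a target that flees along the initial LOS forces $r\ge r_0+s_t-s$ under any guidance law. We have proved:

**Theorem 2.** *If $\theta_0<\pi/2$ and $\nu<\nu_*$, every admissible engagement ends in capture and satisfies Eq. (11). If the gain is constant and $\theta_0=0$, then for any given speed histories with $|\boldsymbol v_t|\le\nu v_m$, PPN minimizes the worst-case capture time among all guidance laws.*

**Guidance curvature.** Here $\nu<1$ is arbitrary, and $\boldsymbol u$ is locally absolutely continuous on $[0,S)$. Let $H=\boldsymbol r\wedge\boldsymbol r'=r^2\boldsymbol e\wedge\boldsymbol e'$. Eq. (1) gives

$$H'=\boldsymbol r\wedge\boldsymbol u'-\frac{N\cos\theta}{r}H .$$

Since $|H|=r^2\omega$, it follows that

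$$r\omega'\le-(N\cos\theta+2r')\,\omega+|\boldsymbol u'| . \tag{12}$$

Making the coefficient in parentheses positive at all states with $\theta\le\alpha$ would require $N>2+2\tan\alpha$, which is unbounded as $\nu\to1$. This loss is avoided by adding a total derivative to the coefficient.

Let $\beta\ge1$ and $N_->\beta(1+\nu)$, and put $P=(\cos\theta+\cos\alpha)^{\beta\nu/n_-}$. We claim that, wherever $\theta<\pi/2$,

$$N\cos\theta+\beta r'+\frac{rP'}{P}\ \ge\ \big[N_--\beta(1+\nu)\big]\cos\theta . \tag{13}$$

By Eq. (3), the left side equals

$$(n+1-\beta)\cos\theta+\beta u_r+nb(\sin\theta-u_\theta),\qquad b=\frac{\beta\nu\sin\theta}{n_-(\cos\theta+\cos\alpha)} .$$

Since $n_->\beta\nu$, we have $0\le b\le\tan\theta$. The expression is affine in $n$, and its slope is at least

$$\cos\theta-\tan\theta\,(1-\sin\theta)=\frac{1-\sin\theta}{\cos\theta}>0 .$$

It therefore suffices to take $n=n_-$. The identity

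$$(\cos\theta+\cos\alpha)^2+\nu^2\sin^2\theta=(1+\cos\theta\cos\alpha)^2$$

and the Cauchy–Schwarz inequality give

$$u_r+\frac{\nu\sin\theta\,(\sin\theta-u_\theta)}{\cos\theta+\cos\alpha}\ \ge\ \nu\,\frac{\sin^2\theta-1-\cos\theta\cos\alpha}{\cos\theta+\cos\alpha}=-\nu\cos\theta . \tag{14}$$

Multiplying by $\beta$ and adding $(N_--\beta)\cos\theta$ proves Eq. (13).

Now fix $1\le p\le\infty$ and take $\beta=2-1/p$. Assume $N_->\beta(1+\nu)$ and $\theta_0<\pi/2$, and set

$$c_*=\min\{\cos\theta_0,\cos\alpha\},\qquad D=\big[N_--\beta(1+\nu)\big]c_*,\qquad B=\left(\frac{1+\cos\alpha}{c_*+\cos\alpha}\right)^{\beta\nu/n_-}.$$

By Eq. (4), $\cos\theta\ge c_*$, so the ratio of any two values of $P$ is at most $B$. For $p<\infty$, Eqs. (12) and (13) and Young's inequality yield

$$\left(\frac{r\omega^p}{P^p}\right)'\le\frac{-pD\omega^p+p\omega^{p-1}|\boldsymbol u'|}{P^p}\le\frac{-D\omega^p+D^{1-p}|\boldsymbol u'|^p}{P^p}. \tag{15}$$

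For $p=\infty$, Eqs. (12) and (13) yield $r(\omega/P)'\le(-D\omega+|\boldsymbol u'|)/P$, and hence $\omega\le B\max\{\omega_0,\|\boldsymbol u'\|_\infty/D\}$. Together with the integral of Eq. (15), this gives, for every $p$,

$$\|k\|_p\le N_+B\left[\left(\frac{r_0}{D}\right)^{1/p}\omega_0+\frac{\|\boldsymbol u'\|_p}{D}\right], \tag{16}$$

where the norms are those of $L^p(0,S)$.

If $\pi/2\le\theta_0<\pi-\alpha$, Eq. (4) shows that Eq. (16) applies after an initial arc of finite length. On that arc $k\le2N_+/r$ is bounded. Thus $\boldsymbol u'\in L^p$ again implies $k\in L^p$.

To show that the gain condition is necessary, suppose $N_-\le(2-1/p)(1+\nu)$. Take the constant gain $N=N_-$ and a planar engagement with $\varphi=Nq$, so that $\theta=nq$. For a speed ratio $\mu\in(0,\nu]$ to be chosen, put

$$\gamma=\frac{N}{1+\mu}-1 .$$

Use $\lambda=-\ln r$ as the parameter and let $C=-r'$. In complex notation, Eq. (1) becomes

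$$\boldsymbol u=e^{iq}\big[\cos nq-C+i(Cq_\lambda+\sin nq)\big]. \tag{17}$$

By the implicit function theorem, the condition $|\boldsymbol u|=\mu$ defines a smooth function $C(q,q_\lambda)$ near the origin with $C(0,0)=1+\mu$. This function is unchanged when both arguments change sign, so it has no linear terms.

Consequently, every smooth $q(\lambda)$ with $q,q_\lambda\to0$ defines, for large $\lambda$, an admissible engagement with small leading angle that ends in capture. Since $n-\mu=\gamma(1+\mu)$, differentiating Eq. (17) gives

$$\boldsymbol u_\lambda=i(1+\mu)(q_{\lambda\lambda}+\gamma q_\lambda)+O\big((|q|+|q_\lambda|)(|q_\lambda|+|q_{\lambda\lambda}|)\big). \tag{18}$$

Also $k=N|q'|$ and $ds=e^{-\lambda}d\lambda/C$. Hence a derivative $f'$ lies in $L^p(ds)$ exactly when $e^{(1-1/p)\lambda}f_\lambda$ lies in $L^p(d\lambda)$. There are three cases.

Case 1: $1<p<\infty$, or $p=\infty$ and $N<2(1+\nu)$. As $\mu$ increases from 0 to $\nu$, $\gamma$ decreases from $N-1>0$ to $N/(1+\nu)-1$. So we can choose $\mu$ with $0<\gamma\le1-1/p$ and $\gamma<1$. For the non-maneuvering target $\boldsymbol u\equiv-\mu$,

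$$q_\lambda=\frac{\mu\sin q-\sin nq}{\mu\cos q+\cos nq}=-\gamma q+O(q^3).$$

For a small nonzero solution, $|q_\lambda|$ is comparable to $e^{-\gamma\lambda}$. Thus $\boldsymbol u'=0$ and $k\notin L^p$.

Case 2: $p=\infty$ and $N=2(1+\nu)$. Choose $\mu=\nu$, so that $\gamma=1$, and take $q=\lambda e^{-\lambda}$. Then $q_{\lambda\lambda}+q_\lambda=-e^{-\lambda}$, and $\boldsymbol u'$ is bounded by Eq. (18). However, $e^\lambda q_\lambda=1-\lambda$, so $k$ is unbounded.

Case 3: $p=1$. Choose $\mu=N-1\le\nu$, so that $\gamma=0$, and take $q=\sin(\ln\lambda)/\ln\lambda$. Eq. (18) gives $\boldsymbol u_\lambda=O(1/(\lambda\ln^2\lambda))$, which is integrable. The total variation of $q$ is infinite, so $k\notin L^1$.

In summary:

**Theorem 3.** *Let $1\le p\le\infty$. The following statements are equivalent.*

*(a) Every admissible engagement with $\theta_0<\pi-\alpha$, $\boldsymbol u$ locally absolutely continuous and $\boldsymbol u'\in L^p(0,S)$ has $k\in L^p(0,S)$.*

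*(b) $N_->(2-1/p)(1+\nu)$.*

*Under (b), Eq. (16) holds for every such engagement with $\theta_0<\pi/2$.*

In the time domain, $\boldsymbol u'=(\dot{\boldsymbol v}_t-\dot v_m\boldsymbol u)/v_m^2$. Suppose that $v_m$ stays between two positive constants. Under (b) and $\theta_0<\pi-\alpha$, the commanded acceleration then lies in $L^p(dt)$ whenever $\dot{\boldsymbol v}_t$ and $\dot v_m$ do. The counterexamples can be flown with both speeds constant. Thus variation of the speeds, and of the gain above $N_-$, does not raise the threshold.

**Curvature increment.** For $p=1$, the best constant can be found in the plane. Let $N>1+\nu$ be constant and $|\theta_0|<\pi-\alpha$. Elementary minimization gives

$$K=\min_{0\le x\le\nu}\Big[n\sqrt{1-x^2}-\sqrt{\nu^2-x^2}\Big]=\begin{cases}N-1-\nu,& n\nu\le1,\\[2pt] \sqrt{N(N-2)(1-\nu^2)},& n\nu>1.\end{cases} \tag{19}$$

With $\theta=\theta_0+n(q-q_0)$, write $rq'=F(q,\boldsymbol u)=\boldsymbol u\cdot\boldsymbol e_\theta-\sin\theta$. Consider $F$ on the interval $|\theta|<\pi-\alpha$, which the trajectory never leaves.

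The function $F$ is positive at $\theta=-\pi/2$ and negative at $\theta=\pi/2$. At any zero, $|\theta|\le\alpha$ and $u_r^2\le\nu^2-\sin^2\theta$, so

$$\partial_qF=-(u_r+n\cos\theta)\le-K<0 .$$

There is therefore exactly one zero $\hat q(\boldsymbol u)$, and $|\nabla\hat q|=1/(u_r+n\cos\theta)\le1/K$. Since $q'$ has the sign of $\hat q-q$, we have $|q-\hat q|'\le-|q'|+|\boldsymbol u'|/K$ almost everywhere. Integrating,

$$\int_0^Sk\,ds\le N\,|\hat q(\boldsymbol u_0)-q_0|+\frac NK\int_0^S|\boldsymbol u'|\,ds . \tag{20}$$

For sharpness, start with $q_0=\hat q(\boldsymbol u_0)$, $|\boldsymbol u_0|<\nu$, and $u_r+n\cos\theta$ arbitrarily close to $K$. Move $\boldsymbol u$ a small distance along $\nabla\hat q$ before capture, and then hold it fixed. Since $dq/d\tau=F$, the angle $q$ converges to the new zero. The ratio of the two integrals in Eq. (20) thus comes arbitrarily close to $N/K$.

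**Theorem 4.** *In the plane, for constant $N>1+\nu$, $|\theta_0|<\pi-\alpha$ and admissible, locally absolutely continuous $\boldsymbol u$, Eq. (20) holds. The coefficient $N/K$ cannot be reduced.*

For a stationary target, the right side of Eq. (20) is the value $N|\theta_0|/(N-1)$ found in Ref. [10].

### 3.3 Capture Region Analysis of PPN

The *guaranteed capture region* is the set of initial states from which all admissible histories $\boldsymbol u(s)$ and $N(s)$ lead to capture. Three cases cover all possibilities.

Case 1: $\theta_0<\pi-\alpha$ and $\nu<\nu_*$. By Eq. (4), the leading angle falls below $\pi/2$ after an arc of finite length. Theorem 2 then gives capture.

Case 2: $\theta_0\ge\pi-\alpha$. The constant vector $\boldsymbol u=\boldsymbol t_\perp(0)$ is admissible. It gives $\boldsymbol e'=\boldsymbol t'=0$ and $r'=-\cos\theta_0>0$, so the target escapes.

Case 3: $\theta_0<\pi-\alpha$ and $\nu\ge\nu_*$. Here $\delta>0$, because $\nu<1$. Work in a plane containing $\boldsymbol e_0$ and $\boldsymbol t_0$. Fix $a\in[\pi/2-\delta,\alpha]$, and note that $a>\pi/4$. In the basis $(\boldsymbol e,\boldsymbol e_\theta)$, define two modes:

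$$\begin{aligned}\text{A:}\quad &N=N_+, &\boldsymbol u-\boldsymbol t&=\cos a\,\big(-\cos(a-\theta),\ \sin(a-\theta)\big),\\ \text{B:}\quad &N=N_-, &\boldsymbol u-\boldsymbol t&=\cos a\,\big(-\cos(a+\theta),\ -\sin(a+\theta)\big).\end{aligned} \tag{21}$$

In both modes $\boldsymbol t\cdot(\boldsymbol u-\boldsymbol t)=-\cos^2a$, so $|\boldsymbol u|=\sin a\le\nu$. For $0\le\theta<a$, mode A increases $\theta$ and mode B decreases it.

First bring $\theta$ to $\pi/4$, using mode A from below or $\boldsymbol u=0$ from above. This takes a finite $\tau$. Next consider a cycle that raises $\theta$ from $\theta_1\ge0$ to $\theta_2<a$ in mode A and returns in mode B. By Eq. (3), it changes the range according to

$$\Delta\ln r=\int_{\theta_1}^{\theta_2}f(\theta)\,d\theta,\qquad f(\theta)=-\frac{\cot(a+\theta)}{n_-}-\frac{\cot(a-\theta)}{n_+}. \tag{22}$$

Choose $a=\pi/2-\delta$. Then $\tan(a-\pi/4)=\sqrt{n_-/n_+}$, and

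$$f(\pi/4)=\frac{\tan(a-\pi/4)}{n_-}-\frac{\cot(a-\pi/4)}{n_+}=0 . \tag{23}$$

Fix $0<\varepsilon<a-\pi/4$, and let the $j$-th cycle use $\theta_1=\pi/4$ and $\theta_2=\pi/4+\varepsilon/j$. Since $|d\theta/d\tau|\le n_+$, this cycle lasts at least $2\varepsilon/(jn_+)$ in $\tau$. The cycles therefore fill the remaining $\tau$-axis.

By Eqs. (22) and (23), the $j$-th cycle changes $\ln r$ by $O(j^{-2})$ in total, and by $O(j^{-1})$ along the way. The range stays bounded away from zero, and capture never occurs.

If $\nu>\nu_*$, we may instead choose $a=\alpha$, for which $f(\pi/4)>0$. Repeating one fixed short cycle then multiplies the range each time by the same factor greater than 1.

In summary:

**Theorem 5.** *In every dimension $d\ge2$, the guaranteed capture region under Eq. (2) is*

$$\{r_0>0,\ \theta_0<\pi-\arcsin\nu\}\quad\text{if }\nu<\nu_*,$$

*and it is empty if $\nu\ge\nu_*$.*

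By Eq. (5), $\nu_*>1/\sqrt2$ always, and $\nu_*\to1/\sqrt2$ as $n_+/n_-\to\infty$. Hence the region is nonempty for every gain interval if and only if $\nu\le1/\sqrt2$. The escape in Case 3 uses a gain history synchronized with the maneuver. If a particular vehicle model ties the gain to the speed ratio, the condition $\nu<\nu_*$ remains sufficient but need not be necessary.

The escape in Case 2 is matched to the initial state. We now show that, for large enough gains, it is exceptional. Fix admissible histories on $[0,\infty)$ that do not depend on the initial state. Assume $\nu<\nu_*$ and $N_->d(1+\nu)/(d-1)$, and choose $\beta$ with

$$\frac d{d-1}<\beta<\frac{N_-}{1+\nu}.$$

Let $Z$ be the set of initial states $(\boldsymbol r_0,\boldsymbol t_0)$ with $r_0\le\rho$ from which capture fails. It is measurable, because existence of the solution on a given compact interval is an open condition. By Case 1, every trajectory from $Z$ has $\theta\ge\pi-\alpha$ for all $s$.

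Eq. (1) is invariant under reversing $s$ and changing the signs of $\boldsymbol t$ and $\boldsymbol u$. This replaces $\theta$ by $\pi-\theta$, so each reversed arc of such a trajectory has leading angle at most $\alpha$. Along the reversed arc, integrate Eq. (10), and also integrate Eq. (13) divided by $r$. Since $V/r$ and $|\ln P|$ are bounded there, we get

$$r(s)\ge C_1s,\qquad \int_0^s\frac{N|\cos\theta|}{r}\,ds\ge\beta\ln\frac{r(s)}{r_0}-C_2 , \tag{24}$$

where the positive constants do not depend on the trajectory.

On $(\mathbb R^d\setminus\{0\})\times\mathbb S^{d-1}$, Eq. (1) can be written as

$$\boldsymbol r'=\boldsymbol u-\boldsymbol t,\qquad \boldsymbol t'=\frac Nr\big(\boldsymbol u_\perp\boldsymbol e^T-\boldsymbol e\,\boldsymbol u_\perp^T\big)\boldsymbol t+\frac Nr\big(\boldsymbol e-\boldsymbol t\cos\theta\big).$$

The right side of the first equation does not depend on $\boldsymbol r$. The first term of $\boldsymbol t'$ is a rotation field on the sphere and has no divergence. The second is $N/r$ times the spherical gradient of $\boldsymbol e\cdot\boldsymbol t$. The total divergence is therefore $-(d-1)N\cos\theta/r$.

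By Liouville's formula and Eq. (24), the Jacobian of the flow on $Z$ is at least $C_3(s/\rho)^{(d-1)\beta}$. The flow is injective and maps $Z$ into $\{r\le\rho+2s\}$, whose volume is $O(s^d)$. Since $(d-1)\beta>d$, letting $s\to\infty$ shows that $Z$ has measure zero. As $\rho$ is arbitrary, we have proved:

**Theorem 6.** *Let $\nu<\nu_*$ and $N_->d(1+\nu)/(d-1)$. For any fixed admissible histories, PPN captures the target from almost every initial state $(\boldsymbol r_0,\boldsymbol t_0)$. In particular, this holds for every $\nu<1$ with a constant gain $N\ge4$ in the plane or $N\ge3$ in space.*

The gain condition in Theorem 6 and the constants in Eq. (16) are not claimed to be optimal.

## 4 Numerical Examples

The values in this section are evaluations of the formulas of Section 3. They are not simulation results.

### 4.1 Scenario 1: Different Speed Ratios with Constant Gain

Take the data $r_0=20000$ m, $\theta_0=120^\circ$ and $N=3$ of Ref. [10]. As $\nu\to0$, Eq. (8) returns the maximum range of 21491 m reported there. It gives 28284 m for $\nu=1/2$ and 39313 m for $\nu=1/\sqrt2$. By Theorem 5, capture from this state is guaranteed exactly when $\nu<\sqrt3/2$.

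Table 1 compares the thresholds of Theorem 3 with the pointwise damping condition mentioned after Eq. (12).

Table 1 Values that the gain must exceed

| $\nu$ | $p=1$ | $p=2$ | $p=\infty$ | $2+2\tan\alpha$ |
|---|---|---|---|---|
| 0.5 | 1.5 | 2.25 | 3 | 3.15 |
| 0.9 | 1.9 | 2.85 | 3.8 | 6.13 |
| 0.99 | 1.99 | 2.985 | 3.98 | 16.04 |

### 4.2 Scenario 2: Different Gain Intervals

Table 2 shows that moderate gain variation requires far less than a $\sqrt2$ speed advantage.

Table 2 Critical speed ratio

| $[N_-,N_+]$ | $[3,3]$ | $[3,5]$ | $[2,6]$ | $[1.5,10]$ | $n_+/n_-\to\infty$ |
|---|---|---|---|---|---|
| $\nu_*$ | 1 | 0.9856 | 0.9342 | 0.8505 | 0.7071 |

For an example above the critical ratio, take the interval $[2,6]$ and $a=\alpha=80^\circ$. By Eq. (22), each cycle between $20^\circ$ and $70^\circ$ multiplies the range by

$$\frac{\sin100^\circ}{\sin150^\circ}\left(\frac{\sin10^\circ}{\sin60^\circ}\right)^{1/5}\approx1.43 .$$

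From the same initial state, every constant gain in $[2,6]$ captures every admissible target.

## 5 Conclusion

For ideal PPN against a slower, arbitrarily maneuvering target, the guaranteed capture region and the gain thresholds for an $L^p$ command have been determined exactly, with time-varying speeds and in any dimension. At constant gain the relative motion is linear in suitable coordinates, and any uniform speed advantage gives capture from leading angles below $\pi-\arcsin\nu$. Variation of the gain lowers the critical speed ratio from 1 toward $1/\sqrt2$ according to Eq. (5). Lag, saturation, and the smallest gain that gives capture from almost every state are not settled here.
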